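# Predictive Complexity and Generalized Entropy: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

The paper gives a short proof of a theorem of Kalnishkan, Vovk, and Vyugin: on a Bernoulli sequence, predictive complexity per element converges almost surely to the generalized entropy. When the increments of complexity are divided by their conditional expectations, they become bounded and uncorrelated, and a variance computation finishes the proof. Neither mixing of strategies nor a martingale limit theorem is needed. The main application of the theorem, that complexity determines the game, is also given a direct proof, which uses no probability or convex duality.

## 1 Introduction

In on-line prediction, bits are revealed one at a time, and a loss function penalises the prediction made before each of them. Predictive complexity $\mathcal K$, introduced in [VW98], plays the role of the cumulative loss of an optimal predictor. If the bits are independent and equal 1 with probability $p$, the least expected loss on one trial is the generalized entropy $H(p)$.

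The main theorem of Kalnishkan, Vovk, and Vyugin [KVV04a, Theorem 2] states that, for a mixable game, complexity per element tends to $H(p)$ almost surely. The upper bound comes from a constant prediction. The difficulty lies in the lower bound. Each increment of $\mathcal K$ has conditional expectation at least $H(p)$, but the definition puts no upper bound on the increments, so a law of large numbers does not apply directly.

The proof in [KVV04a] constructs an infinite family of auxiliary processes and mixes them by the method of [VW98]. It deduces that the $n$th increment is $O(\log n)$ and then invokes the martingale strong law with a conditional variance condition. The extension to stationary ergodic processes by Ghosh and Nandakumar [GN12] uses the same estimate and the same strong law. Algoet's optimality theorem for sequential decisions ([Alg94]; see [vH12, Theorem 1.1]) also rests on a martingale argument. It assumes that the loss is dominated by an integrable function of the outcome, which excludes the logarithmic loss.

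We show that the increments need not be estimated at all. A nonnegative function of one Bernoulli trial is at most $1/\min(p,1-p)$ times its expectation. So if each increment is scaled down until its conditional expectation is exactly $H(p)$, the resulting variables are bounded and uncorrelated, and their sum is a lower bound on $\mathcal K$. The strong law for such variables takes a few lines, and Appendix A proves it. Division by a conditional expectation is familiar from the multiplicative Doob decomposition; the contribution here is its use in place of the mixing argument. The upper bound follows the idea of [KVV04a].

Section 3 contains the proof, which yields Theorem 2, Corollary 5, and Theorem 6 of [KVV04a] together. Section 4 is independent of it and recovers the game from its complexity. No result of the papers cited is used in the proofs.

## 2 Preliminaries

### 2.1 Games and Superpredictions

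Let $\mathbb B=\{0,1\}$. We write $|\boldsymbol x|$ for the length of a string $\boldsymbol x\in\mathbb B^*$ and $\Lambda$ for the empty string. A *game* $\mathfrak G=\langle\mathbb B,\Gamma,\lambda\rangle$ is given by a space of predictions $\Gamma$ and a loss function $\lambda:\mathbb B\times\Gamma\to(-\infty,+\infty]$. We always assume that

1. $\Gamma$ is compact;
2. $\lambda(0,\cdot)$ and $\lambda(1,\cdot)$ are continuous;
3. some prediction has finite loss on both outcomes.

These assumptions hold for all regular games of [KVV04a], and in particular for all mixable games. The first two imply that $\lambda$ is bounded below.

The set of *superpredictions* is
$$
S=\{(s_0,s_1)\in(-\infty,+\infty]^2 \mid \exists\gamma\in\Gamma:\ s_0\ge\lambda(0,\gamma),\ s_1\ge\lambda(1,\gamma)\}.
$$
For $p\in(0,1)$, the *generalized entropy* (cf. [GD04]) is
$$
H(p)=\inf_{\gamma\in\Gamma}\bigl((1-p)\lambda(0,\gamma)+p\lambda(1,\gamma)\bigr)=\min_{s\in S}\bigl((1-p)s_0+ps_1\bigr). \tag{1}
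$$
By Assumptions 1–3 the minimum is attained at a point with finite coordinates.

### 2.2 Superloss Processes and Predictive Complexity

A *superloss process* is a function $L:\mathbb B^*\to(-\infty,+\infty]$, semicomputable from above, such that $L(\Lambda)=0$ and
$$
\bigl(L(\boldsymbol x0)-L(\boldsymbol x),\ L(\boldsymbol x1)-L(\boldsymbol x)\bigr)\in S
$$
for all $\boldsymbol x$. If $L(\boldsymbol x)=+\infty$, this condition is read as $L(\boldsymbol x0)=L(\boldsymbol x1)=+\infty$. A superloss process $\mathcal K$ is *predictive complexity* if for every superloss process $L$ there is a constant $C$ with $\mathcal K\le L+C$.

For a pair $s=(s_0,s_1)$ put $L_s(\omega_1\dots\omega_n)=\sum_{i=1}^n s_{\omega_i}$.

**Lemma 1** *Let $\mathcal K$ be predictive complexity and let $s\in S$. For every $\varepsilon>0$ there is $C\geq 0$ such that*
$$
\mathcal K(\boldsymbol x)\le L_s(\boldsymbol x)+\varepsilon|\boldsymbol x|+C\qquad\text{for all }\boldsymbol x\in\mathbb B^*. \tag{2}
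$$

**PROOF.** Increase each finite coordinate of $s$ by at most $\varepsilon$ to make it rational. The resulting pair $r$ lies in $S$, so $L_r$ is a superloss process and $\mathcal K\le L_r+C$. □

Taking a finite $s$ shows that $\mathcal K$ is finite everywhere. Its increments therefore satisfy
$$
\bigl(d_0(\boldsymbol x),d_1(\boldsymbol x)\bigr)\in S\cap\mathbb R^2,\qquad\text{where } d_\omega(\boldsymbol x)=\mathcal K(\boldsymbol x\omega)-\mathcal K(\boldsymbol x). \tag{3}
$$

### 2.3 Bounded Uncorrelated Variables

Both halves of the theorem use the following classical fact, a special case of Rajchman's theorem (see [Chu74, Theorem 5.1.2]).

**Proposition 2** *If $Y_1,Y_2,\dots$ are pairwise uncorrelated random variables with values in $[0,M]$ and common expectation $\mu$, then $\frac1n\sum_{i=1}^nY_i\to\mu$ almost surely.*

Appendix A recalls the argument.

## 3 Convergence to the Entropy

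**Theorem 3** *Let $\mathfrak G$ be a game with predictive complexity $\mathcal K$ and generalized entropy $H$. Let $p\in(0,1)$, and let $\xi_1,\xi_2,\dots$ be independent bits, each equal to 1 with probability $p$. Then*
$$
\lim_{n\to+\infty}\frac{\mathcal K(\xi_1\dots\xi_n)}{n}=H(p)
$$
*almost surely and in $L_1$. In particular, $\mathbf E\mathcal K(\xi_1\dots\xi_n)/n\to H(p)$.*

**PROOF.** Adding an integer $c$ to $\lambda$ adds $c$ to $H(p)$ and $c|\boldsymbol x|$ to every superloss process, including $\mathcal K$. We may therefore assume that $\lambda\ge1$. Then $H(p)$ and all the increments $d_\omega(\boldsymbol x)$ are positive. Write $X_n=\xi_1\dots\xi_n$ and $X_0=\Lambda$.

We begin with the lower bound. By (1) and (3),
$$
m(\boldsymbol x):=(1-p)\,d_0(\boldsymbol x)+p\,d_1(\boldsymbol x)\ \ge\ H(p).
$$
Put
$$
Y_n=\frac{d_{\xi_n}(X_{n-1})}{m(X_{n-1})}.
$$
Both terms of $m$ are positive, and $\xi_n$ is independent of $X_{n-1}$. Hence
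$$
0\le Y_n\le\frac1{\min(p,1-p)}\qquad\text{and}\qquad\mathbf E(Y_n\mid X_{n-1})=1.
$$
For $i<n$ the variable $Y_i$ is a function of $X_{n-1}$, so $\mathbf E(Y_iY_n)=\mathbf EY_i=1$. Thus the $Y_n$ are bounded and uncorrelated with expectation 1, and Proposition 2 gives
$$
\frac{\mathcal K(X_n)}n=\frac1n\sum_{i=1}^n m(X_{i-1})\,Y_i\ \ge\ H(p)\cdot\frac1n\sum_{i=1}^nY_i\ \longrightarrow\ H(p)\quad\text{a.s.} \tag{4}
$$

For the upper bound, let $s$ attain the minimum in (1). The variables $s_{\xi_i}$ are bounded and independent with expectation $H(p)$. For every $\varepsilon>0$, Lemma 1 and Proposition 2 give
$$
\frac{\mathcal K(X_n)}n\ \le\ \frac1n\sum_{i=1}^ns_{\xi_i}+\varepsilon+\frac Cn\ \longrightarrow\ H(p)+\varepsilon\quad\text{a.s.}, \tag{5}
$$
where the exceptional set does not depend on $\varepsilon$.

Together, (4) and (5) prove almost sure convergence. They also show that $\mathcal K(X_n)/n$ is uniformly bounded, so the convergence holds in $L_1$. □

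The proof uses only the existence of $\mathcal K$, so mixability does not appear in the statement. We do not claim that this admits new games; the binary games that have predictive complexity are characterised in [KVV04b].

## 4 Reconstruction of the Game

In [KVV04a] the set $S$ is recovered from $\mathcal K$ in three steps: convergence of the expectations, convexity of $S\cap\mathbb R^2$, and inversion of the Legendre transformation. All three can be bypassed, because Lemma 1 has a converse. The bit-by-bit construction below is borrowed from Appendix C of [KVV04a], where it serves to prove convexity.

**Theorem 4** *Let $\mathfrak G$ be a game with predictive complexity $\mathcal K$. A pair $s\in(-\infty,+\infty]^2$ is a superprediction if and only if for every $\varepsilon>0$ there is $C$ such that (2) holds.*

**PROOF.** Necessity is Lemma 1. Suppose that $s\notin S$. The nested closed sets
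$$
\{\gamma\in\Gamma\mid\lambda(0,\gamma)\le s_0+2\varepsilon,\ \lambda(1,\gamma)\le s_1+2\varepsilon\},\qquad\varepsilon>0,
$$
have empty intersection, so by compactness one of them is empty. Fix the corresponding $\varepsilon$. By (3), for every $\boldsymbol x$ there is then a bit $\omega$ with
$$
s_\omega+2\varepsilon<d_\omega(\boldsymbol x)<+\infty.
$$
Start from $\Lambda$ and keep appending such bits. This produces strings $\boldsymbol x$ of every length for which $L_s(\boldsymbol x)$ is finite and $\mathcal K(\boldsymbol x)\ge L_s(\boldsymbol x)+2\varepsilon|\boldsymbol x|$. So (2) fails for every $C$. □

The uniqueness result [KVV04a, Corollary 9] follows at once. (For geometric criteria for linear inequalities between complexities, obtained by a probabilistic method, see [Kal99].)

**Corollary 5** *Let two games have sets of superpredictions $S_1,S_2$ and predictive complexities $\mathcal K^1,\mathcal K^2$. Suppose that $|\mathcal K^1(\boldsymbol x)-\mathcal K^2(\boldsymbol x)|\le\delta(|\boldsymbol x|)$ for all $\boldsymbol x$, where $\delta(n)=o(n)$. Then $S_1=S_2$, and $\mathcal K^1-\mathcal K^2$ is bounded.*

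**PROOF.** For every $\varepsilon>0$ we have $\delta(n)\le\varepsilon n+O(1)$. The criterion of Theorem 4 therefore selects the same pairs for $\mathcal K^1$ and $\mathcal K^2$, so $S_1=S_2$. The two games then have the same superloss processes, and each complexity exceeds the other by at most a constant. □

Theorem 4 also shows that $S\cap\mathbb R^2$ is convex [KVV04a, Lemma 7], since $L_s$ is linear in $s$ and inequalities of the form (2) can be averaged. Finally, the link with the Legendre transformation [KVV04a, Proposition 8] is a rewriting of (1). If $f(u)=\inf\{v\mid(u,v)\in S\}$ and $f^*(t)=\sup_{u\in\mathbb R}(tu-f(u))$, then the limit in Theorem 3 is
$$
H(p)=\inf_{u\in\mathbb R}\bigl((1-p)u+pf(u)\bigr)=-p\,f^*\!\left(\frac{p-1}{p}\right).
$$

## Appendix A: The Strong Law for Bounded Uncorrelated Variables

**PROOF (of Proposition 2).** Let $A_n=\frac1n\sum_{i=1}^nY_i$. Variances of uncorrelated variables add, so $\mathbf E(A_n-\mu)^2\le M^2/n$. Hence $\sum_{k\ge1}(A_{k^2}-\mu)^2$ has finite expectation. It is therefore finite almost surely, and so $A_{k^2}\to\mu$ almost surely. For $k^2\le n<(k+1)^2$ we have
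$$
|A_n-A_{k^2}|\le M\,\frac{n-k^2}{n}\le\frac{2M}{k},
$$
and thus $A_n\to\mu$ almost surely. □
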